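# Soft–Hard Scaled Graph Containment: A Pointwise Proof and Its Exact Scope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baron-Prada, Krebbekx, Anta and Dörfler proved that the region of a positive-negative multiplier contains the soft scaled graph (SG) of a causal stable system exactly when it contains the hard SG. This paper derives their theorem in a few lines from the definitions. Every hard point has a soft point with the same real part and at least the same modulus, and the region's inequality passes from the soft point to the hard one. No integral quadratic constraint, factorization or loop shift is used, and one of the two sign conditions on the multiplier is not needed. The same argument covers every closed region with the chord property. For systems with at least two channels, no other closed symmetric region has the equivalence. Hard containment in conic regions follows.

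## I. Introduction

Scaled graphs record the gains and phases of an operator as a planar set. They originate in optimization [1] and give a Nyquist-like language for nonlinear feedback [2]. Two versions are relevant here [3]. The *soft* SG uses complete finite-energy trajectories and is the easier one to compute. The *hard* SG uses trajectories up to a finite time and gives stability tests without a homotopy.

The main theorem of Baron-Prada et al. [4, Thm. 1] connects the two: for a causal stable system, the region of a positive-negative multiplier contains both graphs or neither. Two routes to this statement are available, and both first move the problem to another setting.

The first, taken in [4], passes through *integral quadratic constraints* (IQCs). Each containment is translated into an IQC [5]. The multiplier is given a $J$-spectral factorization, the truncated integral is bounded by the value of a game, and that value is shown to vanish [6], [7].

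The second passes through *gain bounds*, and is the shortest earlier route known to us. One completes the square in the multiplier, shifts the system and both graphs by the center of the resulting disk, and uses the equality of the full and truncated gains of a causal operator [8, Prop. 1.2.3]. This is the constant-multiplier case of Goh's triangular factorization argument [9], recounted in [7, Sec. 3]. For hard graphs of LTI systems it appears in [10, Lem. 1, Prop. 2].

This paper compares the two graphs directly, one point at a time. The only device is to switch the input off at the end of the horizon. That device is classical. It underlies the equality of gains just mentioned and the equivalence of positivity and passivity [11, Ch. VI], and its use for static quadratic constraints should be regarded as folklore. Both classical facts are recalled, in incremental form, in [3, Sec. III-C], which proves that the soft graph lies in the closure of the hard graph. Our observation is that, applied to a single input, they locate each hard point relative to a soft point.

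Because this comparison does not involve the multiplier, it also determines which other regions have the equivalence. In particular, it gives the hard version of conic containment left open in the conclusion of [4].

## II. Preliminaries

### A. Signals, Systems, and Scaled Graphs

We write $\mathcal L_2^n$ for the square-integrable signals $\mathbb R_{\ge0}\to\mathbb R^n$, with the usual inner product and norm. The truncation $\mathcal P_T$ sets a signal to zero after time $T$, and $\mathcal L_{2e}^n$ consists of the signals whose truncations all lie in $\mathcal L_2^n$. A system $H:\mathcal L_{2e}^n\to\mathcal L_{2e}^n$ is *causal* when $\mathcal P_TH=\mathcal P_TH\mathcal P_T$ for every $T$. It may be nonlinear and time-varying. The only consequence of $\mathcal L_2$-stability that we use is $H(\mathcal L_2^n)\subset\mathcal L_2^n$.

A pair $u,y\in\mathcal L_2^n$ with $u\ne0$ has gain $\rho=\|y\|/\|u\|$ and phase $\theta=\arccos\big(\langle u,y\rangle/(\|u\|\|y\|)\big)$, where $\theta=0$ if $y=0$. Thus $z(u,y):=\rho e^{\mathrm j\theta}$ is the point of the closed upper half-plane with

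$$
\operatorname{Re}z(u,y)=\frac{\langle u,y\rangle}{\|u\|^2},\qquad |z(u,y)|=\frac{\|y\|}{\|u\|}. \tag{1}
$$

For an $\mathcal L_2$-stable $H$, the two graphs consist of the following points and their conjugates:

- the *soft SG*, $\mathrm{SG}(H)$: the points $z(u,Hu)$ with $u\in\mathcal L_2^n$ and $u\neq0$;
- the *hard SG*, $\mathrm{SG}_e(H)$: the points $z(\mathcal P_Tu,\mathcal P_THu)$ with $u\in\mathcal L_{2e}^n$, $T>0$ and $\mathcal P_Tu\ne0$.

### B. Multiplier Regions

A real multiplier $\Pi=\begin{bmatrix}a&b\\b&c\end{bmatrix}$ defines

$$
\pi(z):=a|z|^2+2b\operatorname{Re}z+c,\qquad \mathcal S(\Pi):=\{z\in\mathbb C\mid \pi(z)\ge0\}. \tag{2}
$$

It is *positive-negative* when $a<0<c$. Every region in this paper is symmetric about the real axis, so conjugate points never need a separate check.

## III. Scaled Graph Containment

We first prove the main theorem. We then identify the regions for which it holds and specialize to conics.

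### A. Soft and Hard Containment in Circular Regions

The following statement contains [4, Thm. 1], which is the case $a<0<c$.

**Theorem 1** (Soft–hard equivalence). *Let $H$ be causal and $\mathcal L_2$-stable, and let $a\le0$. Then*

$$
\mathrm{SG}(H)\subset\mathcal S(\Pi)\iff \mathrm{SG}_e(H)\subset\mathcal S(\Pi).
$$

*Proof.* ($\Rightarrow$) Take a hard point $z_e=z(\mathcal P_Tu,\mathcal P_THu)$ and put $v:=\mathcal P_Tu\in\mathcal L_2^n\setminus\{0\}$. By causality, $z_e=z(v,\mathcal P_THv)$. Compare it with the soft point $z_s:=z(v,Hv)$. Since $v$ vanishes after $T$, we have $\langle v,\mathcal P_THv\rangle=\langle v,Hv\rangle$. Also $\|\mathcal P_THv\|\le\|Hv\|$. By (1),

$$
\operatorname{Re}z_e=\operatorname{Re}z_s,\qquad |z_e|\le|z_s|. \tag{3}
$$

As $a\le0$, this gives $\pi(z_e)\ge\pi(z_s)\ge0$.

($\Leftarrow$) Let $u\in\mathcal L_2^n\setminus\{0\}$. As $T\to\infty$, $\mathcal P_Tu\to u$ and $\mathcal P_THu\to Hu$ in $\mathcal L_2^n$. By (1) and (2),

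$$
\pi\big(z(u,Hu)\big)=\lim_{T\to\infty}\pi\big(z(\mathcal P_Tu,\mathcal P_THu)\big)\ge0. \qquad\blacksquare
$$

The proof of the main theorem is now complete, and nothing below is needed for it.

*Remark 1 (Comparison with earlier proofs).* The limit in ($\Leftarrow$) is the standard one [3, Prop. 2], [4, Lem. 1]. The simplification is in ($\Rightarrow$). Relative to [4], the comparison (3) replaces the two IQC correspondences, the factorization and the game. Relative to the gain route, the saving is smaller: the truncation step stays, while the completed square, the shifted system and the translation rules for the two graphs go. Those are the steps that tie that route to disks.

*Remark 2 (Sign conditions).* Positive-negative multipliers describe disks with the origin in their interior. Theorem 1 covers all closed disks centered on the real axis, and also vertical half-planes ($a=0$). Corollaries 1 and 2 of [4], on LMI certificates and feedback stability, use the sign conditions only through the equivalence. Their hypothesis can therefore be relaxed to $a\le0$.

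### B. From Circular Regions to the Chord Property

A set $\mathcal R\subset\mathbb C$ has the *chord property* [1] if it contains the vertical segment $[z,\bar z]$ whenever it contains $z$. Relation (3) says precisely that $z_e\in[z_s,\bar z_s]$. Hence every causal $\mathcal L_2$-stable system satisfies

$$
\mathrm{SG}_e(H)\subset\bigcup_{z\in\mathrm{SG}(H)}[z,\bar z]. \tag{4}
$$

**Theorem 2** (Regions with soft–hard equivalence). *Let $\mathcal R\subset\mathbb C$ be closed and symmetric about the real axis. If $\mathcal R$ has the chord property, then*

$$
\mathrm{SG}(H)\subset\mathcal R\iff\mathrm{SG}_e(H)\subset\mathcal R \tag{5}
$$

*for every causal $\mathcal L_2$-stable $H$ on $\mathcal L_{2e}^n$. Conversely, if (5) holds for all such $H$ for some $n\ge2$, then $\mathcal R$ has the chord property.*

*Proof.* **Sufficiency.** The forward implication follows from (4). For the reverse one, the real part and modulus of a point in the closed upper half-plane determine it continuously. The limit in the proof of Theorem 1 thus shows that every soft point is a limit of hard points, and $\mathcal R$ is closed.

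**Necessity.** Let $z_0=\sigma+\mathrm j\beta\in\mathcal R$ with $\beta>0$. We build a system whose soft SG is $\{z_0,\bar z_0\}$ and whose hard SG contains all points between them.

For $\xi\in\mathbb R^n$, define

$$
e(\xi):=\frac{(-\xi_2,\xi_1,0,\dots,0)^\top}{\sqrt{\xi_1^2+\xi_2^2}}
$$

if $(\xi_1,\xi_2)\ne0$, and $e(\xi):=(1,0,\dots,0)^\top$ otherwise. The map $e$ is Borel, and $e(\xi)$ is a unit vector orthogonal to $\xi$. With $|\cdot|$ the Euclidean norm and $u(t):=0$ for $t<0$, set

$$
(Hu)(t):=\sigma u(t)+\beta\,|u(t-1)|\,e(u(t)).
$$

This system is causal, and at each time

$$
u(t)^\top(Hu)(t)=\sigma|u(t)|^2,\qquad |(Hu)(t)|^2=\sigma^2|u(t)|^2+\beta^2|u(t-1)|^2. \tag{6}
$$

For $u\in\mathcal L_2^n$, integration gives $\langle u,Hu\rangle=\sigma\|u\|^2$ and $\|Hu\|=|z_0|\,\|u\|$. So $H$ has finite gain and $\mathrm{SG}(H)=\{z_0,\bar z_0\}\subset\mathcal R$.

Now let $u$ be a constant unit vector and integrate (6) over $[0,T]$ with $T\ge1$. The resulting hard point is $\sigma+\mathrm j\beta\sqrt{1-1/T}$, and it lies in $\mathcal R$ by (5). These points, their conjugates and the two endpoints make up $[z_0,\bar z_0]$. $\blacksquare$

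### C. Hard Containment in Conic Regions

The conic regions of [4] are given by real matrices

$$
\Theta=\begin{bmatrix}\Theta_{11}&0&\Theta_{13}\\0&\Theta_{22}&0\\\Theta_{13}&0&\Theta_{33}\end{bmatrix}
$$

through

$$
\mathcal C(\Theta):=\{z\in\mathbb C\mid p(\operatorname{Re}z)+\Theta_{22}(\operatorname{Im}z)^2\le0\},\qquad p(x):=\Theta_{11}x^2+2\Theta_{13}x+\Theta_{33}.
$$

**Corollary 1.** *If $\Theta_{22}\ge0$, then (5) holds with $\mathcal R=\mathcal C(\Theta)$ for every causal $\mathcal L_2$-stable system. If $\Theta$ is indefinite and $\Theta_{22}<0$, then for each $n\ge2$ it fails for some such system.*

*Proof.* The region is closed and symmetric, so by Theorem 2 it suffices to decide the chord property. If $\Theta_{22}\ge0$, decreasing $|\operatorname{Im}z|$ preserves the defining inequality.

If $\Theta$ is indefinite and $\Theta_{22}<0$, the principal submatrix with indices $1,3$ has a positive eigenvalue. Its quadratic form is positive on a nonempty open set, hence, after scaling, at some $(x_0,1)$. Thus $p(x_0)>0$. The region then contains $x_0\pm\mathrm j\beta$ for large $\beta$, but not $x_0$. $\blacksquare$

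This turns the frequency-domain test of [4, Thm. 3] into a hard certificate. We include a short proof of that test. It applies the Cauchy–Schwarz step of [4] to whole signals instead of single frequencies, so hyperbolic convexity is not needed.

**Corollary 2.** *Let $H\in\mathcal{RH}_\infty^{n\times n}$, $H_s(\omega):=\frac12\big(H(\mathrm j\omega)+H(\mathrm j\omega)^*\big)$, and $\alpha:=\Theta_{11}-\Theta_{22}\ge0$. Suppose that, for all $\omega\in\mathbb R$,*

$$
Q(\omega):=\alpha H_s(\omega)^2+\Theta_{22}H(\mathrm j\omega)^*H(\mathrm j\omega)+2\Theta_{13}H_s(\omega)+\Theta_{33}I_n\preceq0 .
$$

*Then $\mathrm{SG}(H)\subset\mathcal C(\Theta)$. If also $\Theta_{22}\ge0$, then $\mathrm{SG}_e(H)\subset\mathcal C(\Theta)$.*

*Proof.* Let $z=z(u,Hu)$. By linearity we may take $\|u\|=1$. With $\hat u$ the unitary Fourier transform of $u$, Plancherel's theorem and (1) give

$$
\operatorname{Re}z=\int_{\mathbb R}\hat u^*H_s\hat u\,d\omega,\qquad |z|^2=\int_{\mathbb R}\hat u^*H^*H\hat u\,d\omega .
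$$

By Cauchy–Schwarz, $(\operatorname{Re}z)^2\le\int_{\mathbb R}\hat u^*H_s^2\hat u\,d\omega$. Since $\alpha\ge0$,

$$
\begin{aligned}
p(\operatorname{Re}z)+\Theta_{22}(\operatorname{Im}z)^2
&=\alpha(\operatorname{Re}z)^2+\Theta_{22}|z|^2+2\Theta_{13}\operatorname{Re}z+\Theta_{33}\\
&\le\int_{\mathbb R}\hat u^*Q\hat u\,d\omega\le0 .
\end{aligned}
$$

This is the soft containment. The hard one follows from Corollary 1. $\blacksquare$

## IV. Examples

Two scalar LTI systems show the different roles of the sign conditions. Both use the identity $|z(u,y)-\sigma|=\|y-\sigma u\|/\|u\|$ for real $\sigma$, which follows from (1) by squaring.

### A. A Disk That Excludes the Origin

Let $H(s)=2+\frac1{s+1}$. Since $H(s)-\frac52=\frac12\cdot\frac{1-s}{1+s}$, the soft SG lies on the circle $|z-\frac52|=\frac12$. The enclosed disk has multiplier $(a,b,c)=(-1,\frac52,-6)$, which is not positive-negative. Theorem 1 still places the hard SG in this disk.

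### B. The Exterior of a Disk

If $a>0$ and $\mathcal S(\Pi)\ne\mathbb C$, then $\mathcal S(\Pi)=\{z\mid |z-\sigma|\ge r\}$ for some $\sigma\in\mathbb R$ and $r>0$. Let $(Hu)(t)=\sigma u(t)+ru(t-1)$. The delay preserves the $\mathcal L_2$ norm, so the soft SG lies on $|z-\sigma|=r$, inside $\mathcal S(\Pi)$. The horizon $T=1$ gives the hard point $\sigma\notin\mathcal S(\Pi)$. Thus the equivalence fails for every multiplier with $a>0$ whose region is not the whole plane.

## V. Conclusion

For an input supported on $[0,T]$, discarding the output after $T$ moves the corresponding SG point vertically toward the real axis. This fact and one limit prove the soft–hard equivalence of [4] under the single condition $a\le0$. They also prove it for all closed regions with the chord property, including conics with $\Theta_{22}\ge0$.

The system showing that the chord property is necessary is nonlinear and uses two channels. Which further regions have the equivalence within smaller classes, such as scalar or LTI systems, is not decided here.

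## References

[1] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Mathematical Programming*, vol. 194, pp. 569–619, 2022.

[2] T. Chaffey, F. Forni, and R. Sepulchre, "Graphical nonlinear system analysis," *IEEE Trans. Autom. Control*, vol. 68, no. 10, pp. 6067–6081, 2023.

[3] C. Chen, S. Z. Khong, and R. Sepulchre, "Soft and hard scaled relative graphs for nonlinear feedback stability," arXiv:2504.14407, 2025.

[4] E. Baron-Prada, J. P. J. Krebbekx, A. Anta, and F. Dörfler, "Scaled graph containment for feedback stability: Soft–hard equivalence and conic regions," arXiv:2604.05567, 2026.

[5] T. de Groot, M. Heemels, and S. van den Eijnden, "A dissipativity framework for constructing scaled graphs," arXiv:2507.08411, 2025.

[6] P. Seiler, "Stability analysis with dissipation inequalities and integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 60, no. 6, pp. 1704–1709, 2015.

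[7] J. Carrasco and P. Seiler, "Conditions for the equivalence between IQC and graph separation stability results," *Int. J. Control*, vol. 92, no. 12, pp. 2899–2906, 2019; arXiv:1704.04816.

[8] A. van der Schaft, *$L_2$-Gain and Passivity Techniques in Nonlinear Control*, 3rd ed. Springer, 2017.

[9] K.-C. Goh, "Structure and factorization of quadratic constraints for robustness analysis," in *Proc. 35th IEEE Conf. Decision and Control*, 1996, pp. 4649–4654.

[10] J. P. J. Krebbekx, E. Baron-Prada, R. Tóth, and A. Das, "Computing the hard scaled relative graph of LTI systems," arXiv:2511.17297, 2025.

[11] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.
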